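\documentclass[a4paper,10pt,aps,pre,nofootinbib]{revtex4}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\I}{\mathcal I}
\newcommand{\J}{\mathcal J}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\Nk}{N_\mathrm k}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\Leb}{\operatorname{Leb}}

\begin{document}

\title{System-Size Avalanches in Budget-Constrained Auctions at Large Connectivity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In a budget-constrained auction with random bids (the off-line \emph{AdWords} problem), the payment of each advertiser is the same in all optimal assignments. We ask how many of these payments change when one keyword is withdrawn from sale. We consider the sparse random ensemble of Altarelli, Braunstein, Realpe-Gomez and Zecchina, with independent edges. The average number of bids per keyword is fixed, and the average number of bids per advertiser is a sufficiently large constant. For low and for very high budgets we prove that the number of payments that change is bounded in probability. In an intermediate range of budgets we prove that its average is proportional to the number of advertisers. In this range the replica symmetric factorization of the zero-temperature cavity method is false. Moreover, below any fixed positive energy there is, with non-vanishing probability, an excitation which alters a positive fraction of the payments. The problem therefore has at least two phase transitions at large connectivity, and the replica symmetric phase at high budgets shrinks to a point as the connectivity grows.
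\end{abstract}

\maketitle

\section{Introduction}

\subsection{Problem definition}

A search engine sells $\Nk$ \emph{keywords} to $N$ \emph{advertisers}. Advertiser $a$ has a \emph{budget} $B_a$ and places a \emph{bid} $w_{ka}$ on each keyword $k$ of a set $\partial a$. The set of bidders on $k$ is denoted by $\partial k$. An assignment gives disjoint bundles $S_a\subseteq\partial a$ to the advertisers, and for a bundle $S$ advertiser $a$ pays
\begin{equation}
 v_a(S)=\min\,[B_a,\;w_a(S)]\;,\qquad w_a(S)=\sum_{k\in S}w_{ka}\;.
\end{equation}
The optimal revenue $R(\I)$ of an instance $\I$ is the maximum of $\sum_av_a(S_a)$. We allow keywords to remain unsold, which does not affect $R$. The energy of an assignment is the total unspent budget, and an advertiser who pays less than his budget is \emph{unsaturated}.

We use the random ensemble of \cite{ABRZ}, with independent edges and independent reduced budgets. Let $\Nk=\lfloor cN/d\rfloor$, and let each advertiser bid on each keyword independently with probability $d/N$. Thus $c$ and $d$ are the average connectivities of advertisers and of keywords, called $c_\mathrm a$ and $c_\mathrm k$ in \cite{ABRZ}. The bids are iid and uniform in $[0,1]$. If $a$ has $n_a$ bids, with minimum $m_a$ and sum $M_a$, his budget is
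\begin{equation}\label{budget}
 B_a=m_a+b_a(M_a-m_a)\;,
\end{equation}
with $B_a=0$ if $n_a=0$. The $b_a$ are iid, with density $f(b)\propto\mathrm e^{\gamma b}$ on $[0,1]$ and mean $\bar b\in(0,1)$. The limit $N\to\infty$ is always taken at fixed $c$, $d$ and $\bar b$.

There are usually many optimal assignments, but we shall see that almost surely they all give the same payments $p_a(\I)$. We write $\I-k$ and $\I-a$ for the instance with a keyword or an advertiser removed, all other bids and budgets being unchanged, and similarly for sets. The quantity we want to study is the size of the \emph{avalanche} caused by withdrawing a uniformly chosen keyword $k$:
\begin{equation}
 D=\#\{a:\;p_a(\I)\ne p_a(\I-k)\}\;.
\end{equation}
The withdrawal costs at most 1 in revenue, but to restore optimality the search engine must change the allocation of at least $D/2$ keywords.

This quantity is related to the \emph{Replica Symmetric} (RS) assumption of \cite{ABRZ}. The exact cavity energy of reserving a set $S$ of keywords for $a$ is
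\begin{equation}
 C_a(S)=R(\I-a)-R(\I-a-S)\;.
\end{equation}
At zero temperature, the factorization of the cavity marginals says that $C_a$ is a sum of terms $-u_{ka}$, one for each keyword. The error made by this assumption is
\begin{equation}
 \Delta_N=\E\max_{S\subseteq\partial a}\Big|C_a(S)-\sum_{k\in S}C_a(\{k\})\Big|\;,
\end{equation}
and we shall say that replica symmetry holds if $\Delta_N\to0$.

\subsection{Summary of known results}

In the worst case the problem is NP-hard. A fraction $3/4$ of the optimal revenue can be obtained in polynomial time \cite{CG}, and this has been slightly improved in \cite{Kal}. For random instances, a message passing algorithm is derived from the RS assumption in \cite{ABRZ}. Population dynamics at $c=10$, $d=10/3$ indicates there that the RS solution is unstable for $0.268\lesssim\bar b\lesssim0.337$ and stable on both sides. We know of no published proof of such a phase diagram at any connectivity, and of no study of $D$.

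The analogous quantity for spin glasses is the size of the critical droplet of a coupling. System-size excitations of bounded energy are a prediction of replica symmetry breaking \cite{KM}. For the Edwards--Anderson model in a box of side $L$, Chatterjee \cite{Cha} proves that the average critical droplet has size at least of order $L$, and that there are macroscopic excitations whose energy is small compared with their interface. For some diluted models at large connectivity, Chen and Panchenko \cite{CP} prove that the near-optimal configurations change macroscopically when a small positive \emph{fraction} of the clauses is modified. In the opposite direction, every nearly optimal solution of the random assignment problem is close to the optimal one \cite{Ald}.

Our question concerns a change in a \emph{single} keyword, and hence energies of order one: can it reach a positive fraction of the advertisers?

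\subsection{Statement of the results}

Let $U_N$ be the expected fraction of advertisers who are unsaturated at the optimum.

\begin{theorem}\label{main}
For every $d>0$ and $\eta>0$ there is $c_0$ with the following property. If $c\ge c_0$, $\bar b\in[\eta,1-\eta]$, and $U_N\ge\eta$ for all large $N$, then:
\begin{enumerate}
\item[(i)] $\liminf\Delta_N>0$;
\item[(ii)] $\liminf\E D/N>0$;
\item[(iii)] there is $\delta>0$ such that, for every fixed $t>0$, with probability bounded away from zero as $N\to\infty$, some assignment has revenue at least $R(\I)-t$ and payments different from the optimal ones for at least $\delta N$ advertisers.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{outside}
The avalanche size $D$ is bounded in probability, and $\Delta_N\to0$, in each of the following cases:
\begin{enumerate}
\item[(i)] $c\ge c_1$ and $\bar b\le b_-$, where $c_1$ and $b_->0$ depend only on $d$;
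\item[(ii)] $1-\bar b<[4cd(c+3)]^{-2}$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{diagram}
Let $b^*=2(d-1+\mathrm e^{-d})/d^2$, which is smaller than 1, and let $b^*<b'\le b''<1$. For all sufficiently large $c$, the conclusions of Theorem \ref{main} hold for every $\bar b\in[b',b'']$. In particular, for large $c$, replica symmetry holds, fails and holds again as $\bar b$ increases.
\end{corollary}

For $d=10/3$ one has $b^*\simeq0.426$. Every fixed $\bar b\in(b^*,1)$ thus leaves the RS phase as $c$ grows, even though the bids become small compared with the budgets.

The proof of Theorem \ref{main} counts near-ties of precision $\epsilon$. Under the RS assumption, the number of keywords which are nearly tied between two advertisers is at least of order $c\epsilon N$. For a positive fraction of this number, each of the two advertisers would exchange many keywords in order to fit the contested one into his budget. Such ties are therefore concentrated on few advertisers, and they form a small dense subgraph, which a sparse random graph does not contain.

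We use three known ideas: the isolation lemma \cite{MVV,BV}, the analysis of random knapsacks through the items of small reduced cost \cite{Lu82,GM}, and the fact that dense subgraphs of sparse random graphs are macroscopic, familiar from cores and frozen variables \cite{Luc,AC}.

\section{Cavity analysis of the problem}

\subsection{Dependence of the optimum on a few advertisers}\label{basic}

Given the graph, the vectors $\omega_a=((w_{ka})_{k\in\partial a},b_a)\in[0,1]^{n_a+1}$ are independent. Their densities lie between two constants $0<f_-\le1\le f_+$, which can be taken to depend only on $\eta$ when $\bar b\in[\eta,1-\eta]$. Each $v_a(S)$ is a Lipschitz function of $\omega_a$, with a constant depending only on $n_a$, and it is homogeneous of degree one in the bids.

Suppose that two assignments have the same revenue and give $a$ bundles $S,S'$ with different payments. Then $v_a(S)-v_a(S')$ equals a non-zero number which is determined by the two assignments and by the other advertisers. By homogeneity this happens for at most one point on each ray of bids, hence with probability zero. This proves that the optimal payments are almost surely unique, both in $\I$ and in $\I-k$.

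Removals can be described as changes of the $\omega_a$ on the same graph. To remove an advertiser, set his bids to zero. To remove some keywords, set the bids on them to zero. Each of their bidders then has $m_a=0$, so we can choose $b_a$ to make his budget equal to the smaller of his old budget and his new total bid. This preserves his payment for every bundle of the remaining keywords.

We define the \emph{price} of a keyword by
\begin{equation}
 \pi_k(\I)=R(\I)-R(\I-k)\in[0,1]\;,
\end{equation}
and we omit the argument when it is $\I$. Note that $C_a(\{k\})=\pi_k(\I-a)$. For a set $A$ of advertisers, let $r(A)=\sum_{a\in A}(n_a+1)$. Let $\osc_A\pi_k$ be the oscillation of $\pi_k$ as $\omega_A$ ranges over the cube $[0,1]^{r(A)}$, everything else being fixed. Let $\pi_k^A$ be the price after $\omega_A$ has been resampled.

If $r(A)\le r$ and $\osc_A\pi_k\ge t$, then the average of $|\pi_k-\pi_k^A|$ over the two samples of $\omega_A$ is at least a positive constant depending only on $r$, $t$ and $f_-$. Indeed, by the Lipschitz property, it suffices that one sample fall near a maximum and the other near a minimum. Consequently, if $A$ and $k$ are chosen independently of $\omega$ given the graph, and $r(A)$ is bounded in probability,
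\begin{equation}\label{osc}
 \E|\pi_k-\pi_k^A|\to0\quad\Longrightarrow\quad\osc_A\pi_k\to0\ \text{ in probability.}
\end{equation}

Finally, $C_a$ does not depend on $\omega_a$, and
\begin{equation}\label{cavity}
 R(\I)=R(\I-a)+\max_{S\subseteq\partial a}\,[v_a(S)-C_a(S)]\;.
\end{equation}
For bids $w_1,\dots,w_n$ and a cost function $C\ge0$ with $C(\emptyset)=0$ we put
\begin{equation}\label{g}
 g(z)=\min_{S\subseteq\{1,\dots,n\}}\big\{(z-w(S))_++C(S)\big\}\;.
\end{equation}
This function is continuous and piecewise linear, with slopes 0 and 1, and $g(0)=0$. For additive $C$ it is the function $g^*$ of \cite{ABRZ}. With budget $B$, the maximum of $\min[B,w(S)]-C(S)$ is $B-g(B)$. If a further keyword with bid $w_0$ is available at no cost, the maximum becomes $B-g(B-w_0)$.

\subsection{Replica symmetry in terms of the response to local changes}

For independent uniform $k$ and $a$, let
\begin{equation}
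 \chi_N=\E\,|\pi_k(\I)-\pi_k(\I-a)|\;.
\end{equation}
Let $\J$ be the instance $\I$ with advertisers 1 and 2 removed, and let
\begin{equation}
 e_N=\max_{T\subseteq\partial1\cup\partial2}\Big|R(\J)-R(\J-T)-\sum_{k\in T}\pi_k(\J)\Big|\;.
\end{equation}

\begin{lemma}\label{response}
The following statements hold along any sequence of sizes $N\to\infty$.
\begin{enumerate}
\item[(a)] If $\E D/N\to0$, then $\chi_N\to0$.
\item[(b)] Suppose that $\chi_N\to0$. For fixed $\ell$, let $k,k_1,\dots,k_\ell$ be independent uniform keywords, and let $A=\{1,2\}\cup\partial k_1\cup\dots\cup\partial k_\ell$. Then $\osc_A\pi_k\to0$ in probability. Moreover, $e_N\to0$ in probability.
\item[(c)] $\Delta_N\to0$ if and only if $\chi_N\to0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Fix everything except $\omega_a$. The total paid by the other advertisers belongs to a finite set which does not depend on $\omega_a$. Hence $\pi_k$ takes finitely many values on the part of the cube where $p_a(\I)=p_a(\I-k)$, and its gradient vanishes almost everywhere on that part. By the $L^1$ Poincar\'e inequality on the cube, the conditional mean of $|\pi_k-\pi_k^{\{a\}}|$ is at most a constant, depending on $n_a$ and $f_\pm$, times the conditional probability that the two payments differ. The mean of this probability is $\E D/N$. Since $n_a$ is bounded in probability and the prices are bounded, $\E|\pi_k-\pi_k^{\{a\}}|\to0$. Now apply (\ref{osc}), together with $|\pi_k(\I)-\pi_k(\I-a)|\le\osc_{\{a\}}\pi_k\le1$.

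(b) Let $\chi(k,a)\in[0,1]$ be the mean of $|\pi_k(\I)-\pi_k(\I-a)|$ given the graph. Resampling $\omega_a$ leaves $\pi_k(\I-a)$ unchanged, so it changes $\pi_k$ by at most $2\chi(k,a)$ on average. We resample the members of $A$ one at a time; each intermediate instance has the original law. An advertiser $a$ belongs to $\partial k_i$ with probability $n_a/\Nk$, so
\[
 \E|\pi_k-\pi_k^A|\le4\chi_N+2\ell\,\frac N{\Nk}\,\E[n_a\chi(k,a)]
 \le4\chi_N+2\ell\,\frac N{\Nk}\sqrt{\chi_N\,\E n_a^2}\;\longrightarrow0\;.
\]
By (\ref{osc}) the oscillation tends to zero.

Removals are points of the cube. Therefore the price of any keyword in a uniform sample of fixed size changes by a vanishing amount when we remove advertisers 1 and 2 and any of the other keywords of the sample. Removing the keywords of a subset $T$ one at a time, we find that $R(\J)-R(\J-T)-\sum_{k\in T}\pi_k(\J)\to0$ in probability. This statement involves only $\J$ and the sample. The set $\partial1\cup\partial2$ is independent of $\J$, it is uniform given its size, and its size is bounded in probability. Hence $e_N\to0$.

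(c) For a set $T$ of keywords, let $e(T)=\max_{S\subseteq T}|C_1(S)-\sum_{k\in S}C_1(\{k\})|\le|T|$. If $\chi_N\to0$, the argument just given, with only advertiser 1 removed, shows that $e(\partial1)\to0$ in probability. As $\E n_1^2$ is bounded, $\Delta_N=\E e(\partial1)\to0$.

Conversely, suppose that $\Delta_N\to0$. Since $\partial1$ is independent of $\I-1$, a uniform set $T$ of any fixed size $n$, independent of $\I-1$, satisfies $\E e(T)\le\Delta_N/\Prob(n_1=n)\to0$. Thus $e(\partial1\cup\{k\})\to0$ in probability. With high probability $k\notin\partial1$, and then (\ref{cavity}), applied to $\I$ and to $\I-k$, gives
\[
 |\pi_k(\I)-\pi_k(\I-1)|\le\max_{S\subseteq\partial1}|C_1(S\cup\{k\})-C_1(S)-C_1(\{k\})|\le2e(\partial1\cup\{k\})\;.\qedhere
\]
\end{proof}

\subsection{Distribution of the prices}

We shall not solve the RS equations. We only need the law of the prices to have an absolutely continuous component whose size does not depend on $c$. We call a probability measure $F$ on $[0,1]$ \emph{$\zeta$-spread} if $F\ge\zeta\Leb_{[0,\zeta]}$, where $\Leb$ is the Lebesgue measure.

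\begin{lemma}\label{spread}
There is $\zeta=\zeta(d,\eta)\in(0,1/4]$ such that the following holds for all $c$ larger than a constant depending on $d$ and $\eta$. Let $\bar b\in[\eta,1-\eta]$. Suppose that, along a sequence of sizes, $\chi_N\to0$, $U_N\ge\eta$, and the empirical law of the prices converges in distribution to a random measure $F$. Then $F$ is $\zeta$-spread with probability at least $\zeta$.
\end{lemma}

\begin{proof}
Call a keyword \emph{private} if it has exactly one bidder. For a private keyword $k$ with bidder $a$, let $\nu_k$ be the law of $\pi_k$ given everything except $\omega_a$. Call $k$ \emph{useful} if $a$ has at least $c\,\mathrm e^{-d}/2$ private keywords and, given everything except $\omega_a$, is unsaturated with probability at least $\eta/2$.

The second condition on $a$ has probability at least $\eta/2$. The number of his private keywords is binomial with mean tending to $c\,\mathrm e^{-d}$, so for large $c$ the first condition fails with probability at most $\eta/4$. The fraction $\phi_N$ of useful keywords thus satisfies
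\[
 \liminf\E\phi_N\ge\phi_0:=\eta d\,\mathrm e^{-d}/8\;.
\]

Let $k$ be useful, with bid $w_0$, and condition on everything except $\omega_a$. Let $w_1,\dots,w_n$ be the other bids of $a$ and let $M'$ be their sum; $n$ is large when $c$ is large. Define $g$ by (\ref{g}) with $C=C_a$. Then
\[
 \pi_k=g(B_a)-g(B_a-w_0)\;.
\]
If $a$ is unsaturated, he holds $k$, and the rest of his bundle is a minimizer in (\ref{g}) at $z=B_a-w_0$ with $w(S)<z$. Hence $z\in(0,M']$ and the left derivative of $g$ at $z$ is 1. The set of such $z$ has measure $g(M')$. Except with probability $\eta/4$ we have $M_a-m_a\ge n/4$, and then the density of $B_a$ given the bids is at most $4f_+/n$. It follows that
\[
 \E g(M')\ge2yn\;,\qquad y:=\eta/(32f_+)\;.
\]

The increments $g(z)-g(z-1)$ lie in $[0,1]$, and their integral over $[1,M']$ is at least $g(M')-1$. So the set of $z\in[1,M']$ at which the increment is at least $y$ has expected measure at least $2yn-1-yn\ge y(n+1)/2$. For such $z$, the map $w_0\mapsto g(z)-g(z-w_0)$ has slopes 0 and 1, and it sends the uniform law to a law which dominates $\Leb_{[0,y]}$. Given $w_1,\dots,w_n$, the pair $(B_a,w_0)$ has density at least $f_-/(n+1)$ on $[1,M']\times[0,1]$. Therefore
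\begin{equation}\label{nu}
 \nu_k\ge\tfrac12f_-\,y\,\Leb_{[0,y]}\qquad\text{for every useful }k\;.
\end{equation}

It remains to pass from the $\nu_k$ to the empirical law. Let $\psi\ge0$ be a Lipschitz function on $[0,1]$. Put $Z_k=\psi(\pi_k)-\int\psi\,\mathrm d\nu_k$ for private $k$, and $Z_k=0$ otherwise. Take $k,k'$ independent and uniform, and let $Z'_{k'}$ be the value of $Z_{k'}$ after resampling $\omega_{\partial k}$. Averaging over the original $\omega_{\partial k}$ gives $\E Z_kZ'_{k'}=0$. On the other hand, by Lemma \ref{response}(b),
\[
 \E|Z_{k'}-Z'_{k'}|\le2\operatorname{Lip}(\psi)\,\E\osc_{\partial k}\pi_{k'}\to0\;.
\]
Thus $\E Z_kZ_{k'}\to0$, that is, $\Nk^{-1}\sum_kZ_k\to0$ in $L^2$.

Pass to a subsequence along which $\phi_N$ converges jointly with the empirical law, to a limit $\phi$. Applying (\ref{nu}) to a countable dense family of functions $\psi$, we obtain $F\ge\frac12\phi f_-y\Leb_{[0,y]}$ almost surely. Since $\Prob(\phi\ge\phi_0/2)\ge\phi_0/2$, we can take $\zeta=\phi_0f_-y/4$.
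\end{proof}

\section{Instability of the replica symmetric solution}

Throughout this section $K$ is a positive integer, to be chosen independently of $c$, and $\mu=16^{-c}$.

\subsection{Undecided advertisers}

Let $C$ be a function on the subsets of $\partial a$. We say that $a$ is \emph{$\epsilon$-undecided for $C$} if
\begin{equation}\label{typical}
 n_a\le2c\;,\qquad M_a-m_a>n_a/4\;,
\end{equation}
and there are two bundles which differ in at least $K$ keywords and which both satisfy
\begin{equation}\label{undecided}
 w_a(S)<B_a-\mu\;,\qquad v_a(S)-C(S)>\max_{T\subseteq\partial a}\,[v_a(T)-C(T)]-\epsilon\;.
\end{equation}
The usual isolation argument gains a factor $K$ for this event.

\begin{lemma}\label{isolation}
Fix $\partial a$ and $C$. If $\epsilon\le\mu/3$, the probability over $\omega_a$ that $a$ is $\epsilon$-undecided for $C$ is at most $24f_+c\,\epsilon/K$.
\end{lemma}

\begin{proof}
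Where (\ref{typical}) holds, the joint density of the bids and of $B_a\in[0,n_a]$ is at most $4f_+/n_a$. It therefore suffices to prove the bound $3\epsilon n_a/K$ for a fixed budget and iid uniform bids.

For $j\in\partial a$, let $\varphi_j(t)$ be the maximum of $v_a-C$ over the bundles containing $j$, minus its maximum over the other bundles, when the bid on $j$ is set to $t$. This function is non-decreasing and does not depend on $w_{ja}$. Hence the event
\begin{equation}\label{live}
 \varphi_j(w_{ja})\le\epsilon<\varphi_j(w_{ja}+3\epsilon)
\end{equation}
has probability at most $3\epsilon$.

Suppose that $j$ belongs to exactly one of two bundles satisfying (\ref{undecided}). The bundle without $j$ gives the first inequality in (\ref{live}). The bundle with $j$ gives the second, because its payment rises by the full amount $3\epsilon$. So an undecided advertiser satisfies (\ref{live}) for at least $K$ keywords, and Markov's inequality concludes the proof.
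\end{proof}

\subsection{Rearrangement of a single bundle}

We now consider one advertiser facing additive costs. He has $n+1$ iid uniform bids $w_0,\dots,w_n$, where $n$ is Poisson with mean $c$, and a budget $B$ given by (\ref{budget}). The keywords $1,\dots,n$ have iid prices $\pi_j$ of law $F$, independent of the bids and of the budget. Let $g$ be given by (\ref{g}) with $C(S)=\sum_{j\in S}\pi_j$, and let
\begin{equation}\label{h}
 h=g(B)-g(B-w_0)\in[0,1]
\end{equation}
be the hard field which he sends to keyword 0. We denote by $\mathcal G$ the event that (\ref{typical}) holds and that there are minimizers $S$ at $z=B$ and $S'$ at $z=B-w_0$ with
\[
 w(S)<B-\mu\;,\qquad w(S')<B-w_0-\mu\;,\qquad|S\triangle S'|\ge K\;.
\]

\begin{lemma}\label{single}
Let $\zeta\le1/4$ and $\theta=f_-\zeta^5/4096$. If $c$ is larger than a constant depending on $\zeta$, $f_-$ and $K$, then $\Prob(\mathcal G)\ge\theta$ for every $\zeta$-spread $F$.
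\end{lemma}

It is essential that $\theta$ does not depend on $K$. The proof uses the following theorem of Lueker \cite{Lu98}. There is a constant $\Lambda$ such that, for $0<\tau<1$ and $\ell\ge\Lambda\log(2/\tau)$, with probability at least $1-\tau$ every point of $[-\frac12,\frac12]$ is within $\tau$ of a subset sum of $\ell$ iid variables uniform in $[-1,1]$.

\begin{proof}
We condition on $n\in[c/2,2c-1]$, which has probability $1-o(1)$. In this proof $o(1)$ refers to $c\to\infty$, and is uniform in $F$ and in the parameter $\alpha\in[\frac14,\frac12]$ used below. Put
\[
 L=\log n\;,\qquad\sigma_j=\alpha w_j-\pi_j\;,\qquad S_\alpha=\{j\ge1:\sigma_j>0\}\;,\qquad W_\alpha=w(S_\alpha)\;.
\]
For every $z$ and $S$ we have the identity
\begin{equation}\label{dual}
 (z-w(S))_++C(S)=\Big[\alpha z-\sum_{j\ge1}(\sigma_j)_+\Big]+\sum_{j\in S\triangle S_\alpha}|\sigma_j|+\rho\big(z-w(S)\big)\;,
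\end{equation}
where $\rho(t)=t_+-\alpha t$ lies between $|t|/4$ and $|t|$. Call $\alpha$ \emph{regular} if at most $L^5$ indices have $|\sigma_j|\le L^4/n$, and
\begin{equation}\label{window}
 0\le g(z)-\Big[\alpha z-\sum_{j\ge1}(\sigma_j)_+\Big]\le\frac{L^4}n\qquad\text{in the window }|z-W_\alpha|\le\zeta/2\;.
\end{equation}

\emph{Step 1: each $\alpha$ is regular with probability $1-o(1)$.} As $w_j$ is uniform, the expected number of indices with $|\sigma_j|\le L^4/n$ is at most $8L^4$. This gives the first condition.

For the second, write $F$ as a mixture in which the uniform law on $[0,\zeta]$ has weight $\zeta^2$. Call $j$ a \emph{helper} if its price comes from this component, $w_j\le\zeta$ and $|\sigma_j|\le L^2/n$. For a helper, $(w_j,\sigma_j)$ is uniform on the rectangle $[0,\zeta]\times[-L^2/n,L^2/n]$ deprived of the corner $\sigma>\alpha w$, whose area is at most $2L^4/n^2$. The number of helpers is binomial with mean $(2+o(1))\zeta^2L^2$, so with probability $1-o(1)$ there are at least $\ell=\lceil\Lambda\log(2n)\rceil$ of them.

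Switching a helper into or out of $S_\alpha$ changes the total bid by $-\operatorname{sign}(\sigma_j)w_j$. Given the set of helpers, these changes are iid, and each is within $O(L^2/n)$ in total variation of the uniform law on $[-\zeta,\zeta]$. By Lueker's theorem, with probability $1-o(1)$, every $z$ in the window is within $1/n$ of $w(S)$ for some $S$ which differs from $S_\alpha$ only in the first $\ell$ helpers. For this $S$ the last two terms of (\ref{dual}) add up to at most $(\ell L^2+1)/n\le L^4/n$. This proves (\ref{window}).

\emph{Step 2: a regular window contains many good pairs $(z,w_0)$.} Call $z$ \emph{loose} if $g'(z)=1$ and $z$ is at distance more than $\mu$ from every subset sum $w(S)$. At a loose point every minimizer has $w(S)<z-\mu$, because a minimizer with $w(S)>z$ would make $g$ constant just to the right of $z$. By (\ref{window}), $g$ increases by at least $\zeta/16-o(1)$ on each subinterval of the window of length $\zeta/4$. The points within $\mu$ of a subset sum have measure at most $2^{n+1}\mu=o(1)$. So the loose points of such a subinterval have measure at least $\zeta/16-o(1)$. Consequently the pairs
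\[
 (z,w_0)\in[W_\alpha-\zeta/4,\,W_\alpha]\times[0,\zeta/4]
\]
for which both $z$ and $z-w_0$ are loose have area at least $\zeta^2/256-o(1)$.

Let $S$ and $S'$ be minimizers at $z$ and $z-w_0$. By (\ref{dual}) and (\ref{window}), they differ from $S_\alpha$ only in indices with $|\sigma_j|\le L^4/n$, and
\[
 |w_0-w(S)+w(S')|\le8L^4/n\;.
\]
If $|S\triangle S'|<K$, the difference $w(S)-w(S')$ has at most $(2L^5+1)^K$ possible values. This confines $w_0$ to a set of measure at most $16L^4(2L^5+1)^K/n=o(1)$. After discarding this set, the area is still at least $\zeta^2/256-o(1)$.

\emph{Step 3: there are many disjoint windows.} Let $\alpha_i=\frac14+\frac in$. For $1\le i\le n/4$, call $i$ \emph{fresh} if some $j$ has $w_j\in[\zeta,2\zeta]$ and $\alpha_{i-1}w_j\le\pi_j<\alpha_iw_j$. Since $F$ is $\zeta$-spread, each $j$ does so with probability at least $\zeta^3/n$. Hence $i$ is fresh with probability at least $1-\mathrm e^{-\zeta^3}\ge\zeta^3/2$. A fresh index has $W_{\alpha_i}\ge W_{\alpha_{i-1}}+\zeta$. So the intervals $[W_{\alpha_i}-\zeta/4,W_{\alpha_i}]$ of the fresh indices are disjoint, and they lie in $[3\zeta/4,\sum_{j\ge1}w_j]$.

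With probability $1-o(1)$ we have $\min_{j\ge1}w_j\le\zeta/2$ and $\sum_{j\ge1}w_j>n/3$. Then, whatever $w_0$ is, (\ref{typical}) holds and all these intervals lie in the range of the budget. The conditional density of $(B,w_0)$ on the corresponding rectangles is at least $f_-/(n+1)$. Summing over the fresh indices with $\alpha_i$ regular,
\[
 \Prob(\mathcal G)\ge\frac{f_-}{n+1}\Big\lfloor\frac n4\Big\rfloor\Big(\frac{\zeta^3}2-o(1)\Big)\Big(\frac{\zeta^2}{256}-o(1)\Big)=2\theta-o(1)\;.\qedhere
\]
\end{proof}

\subsection{Pairs of undecided advertisers}

We return to the full instance. Let $V$ be the set of advertisers $a$ who are $\epsilon$-undecided for their exact cavity energy $C_a$. Let $Y$ be the number of keywords with exactly two bidders, both in $V$.

\begin{lemma}\label{pairs}
Assume the hypotheses of Lemma \ref{spread}, and let $c$ be large enough for Lemma \ref{single}. Let $\epsilon=4/q\le\mu/6$, with $q$ an integer. Then, along the given sequence of sizes,
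\begin{equation}\label{moments}
 \frac{\E|V|}N\le\frac{24f_+c\,\epsilon}K\;,\qquad
 \limsup\frac{\E|V|^2}{N^2}\le\Big(\frac{48f_+c\,\epsilon}K\Big)^2\;,\qquad
 \liminf\frac{\E Y}N\ge\kappa c\,\epsilon\;,
\end{equation}
where $\kappa=d\,\mathrm e^{-d}\zeta\theta^2/8$ depends only on $d$ and $\eta$.
\end{lemma}

\begin{proof}
The first bound follows from Lemma \ref{isolation}, since $C_a$ does not depend on $\omega_a$. For the other two we write $\pi(S)=\sum_{k\in S}\pi_k(\J)$, and we use the identity
\begin{equation}\label{two}
 R(\I-1-S)=\max_{T\subseteq\partial2\setminus S}\,[v_2(T)+R(\J-S-T)]\qquad(S\subseteq\partial1)
\end{equation}
and its counterpart with 1 and 2 exchanged.

With high probability $\partial1$ and $\partial2$ are disjoint, and then (\ref{two}) gives $|C_i(S)-\pi(S)|\le2e_N$ for $i=1,2$ and $S\subseteq\partial i$. By Lemma \ref{response}(b), up to an event of vanishing probability, $1,2\in V$ implies that both are $2\epsilon$-undecided for the cost $\pi$. Given the graph and $\J$, these two events are independent. Lemma \ref{isolation} now gives the second bound.

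For the third bound, fix a keyword $k_0$. By symmetry,
\begin{equation}\label{EY}
 \frac{\E Y}N=\Big(\frac{cd\,\mathrm e^{-d}}2+o(1)\Big)\,\Prob\big(1,2\in V\;\big|\;\partial k_0=\{1,2\}\big)\;.
\end{equation}
The conditioning affects $\J$ only by requiring that $k_0$ have no bidder in $\J$, an event whose probability tends to $\mathrm e^{-d}$. On this event $\pi_{k_0}(\J)=0$, and $e_N$ does not depend on whether 1 and 2 bid on $k_0$. So $e_N$ still tends to zero in probability.

By Lemma \ref{response}(b), the empirical law of the prices in $\J$ also converges in distribution to $F$. The conditioning does not change this limit. Indeed, by symmetry of the keywords, it weights the empirical law by the fraction of keywords without bidders in $\J$, and this fraction concentrates. The other keywords of 1 and 2 are sampled independently of $\J$, and they are distinct with high probability. Hence their numbers and prices, together with $\omega_1$ and $\omega_2$, converge in law to two copies of the model of Lemma \ref{single} which are independent given $F$.

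Let $h_1$ and $h_2$ be the fields (\ref{h}) sent to $k_0$, computed from the prices in $\J$. By (\ref{two}), $C_1$ is within $2e_N$ of
\[
 \tilde C_1(S)=\pi(S)+h_2\,\mathbf 1[k_0\in S]\;,
\]
and similarly for advertiser 2. Let $\mathcal O$ be the event that each advertiser $i=1,2$ is $(\epsilon/2)$-undecided for $\tilde C_i$. It implies $1,2\in V$ as soon as $e_N\le\epsilon/8$. For given connectivities, $\mathcal O$ is defined by strict inequalities between continuous functions of the prices and of $\omega_1,\omega_2$. It is therefore open, and the lower limit of its probability is at least its probability in the limiting model.

In that model, suppose that $\mathcal G$ holds for both advertisers and that $|h_1-h_2|\le\epsilon/4$. For advertiser 1, the bundle $S$ maximizes $v_1-\tilde C_1$ among those without $k_0$, and $S'\cup\{k_0\}$ does so among those with $k_0$. The two maxima differ by $h_1-h_2$, so both bundles satisfy (\ref{undecided}) with $\epsilon/2$. The same holds for advertiser 2, and $\mathcal O$ occurs.

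Divide $[0,1]$ into $q$ equal intervals $I_1,\dots,I_q$, of length $\epsilon/4$. If $F$ is $\zeta$-spread, the Cauchy--Schwarz inequality and Lemma \ref{single} give
\[
 \Prob(\mathcal O\mid F)\ge\sum_{j=1}^q\Prob(\mathcal G,\;h\in I_j\mid F)^2\ge\frac{\theta^2}q=\frac{\theta^2\epsilon}4\;.
\]
By Lemma \ref{spread} this case has probability at least $\zeta$. Substituting in (\ref{EY}) completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{main}}

Given $d$ and $\eta$, the constants $\zeta$, $\theta$ and $\kappa$ are fixed. Choose an integer $K\ge96f_+/\kappa$, and then choose $c_0$ so that Lemmas \ref{spread} and \ref{single} apply for $c\ge c_0$. Fix such a $c$, and suppose that $\chi_N\to0$ along some sequence of sizes. By compactness we may assume that the empirical law of the prices converges in distribution, so that Lemma \ref{pairs} applies.

Let $s=1/(4c^2d^2)$. The probability that, for some $1\le v\le sN$, there are $v$ advertisers and $2v$ keywords each having two bidders among them is at most
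\[
 \sum_{1\le v\le sN}\binom Nv\binom{\Nk}{2v}\Big(\frac{v^2d^2}{2N^2}\Big)^{2v}\le\sum_{1\le v\le sN}\Big(\frac{2c^2d^2v}N\Big)^v\longrightarrow0\;.
\]
So with high probability either $Y\le2|V|$ or $|V|>sN$. Since always $Y\le\Nk$,
\[
 \frac{\E Y}N\le\frac{2\,\E|V|}N+\frac cd\,\frac{\E|V|^2}{s^2N^2}+o(1)\;.
\]
Inserting (\ref{moments}) and letting $N\to\infty$, we obtain
\[
 \kappa c\,\epsilon\le\frac{\kappa c\,\epsilon}2+\frac c{ds^2}\Big(\frac{\kappa c\,\epsilon}2\Big)^2\;.
\]
This is false for small $\epsilon$. Hence $\liminf\chi_N>0$, and parts (i) and (ii) follow from Lemma \ref{response}(c) and (a).

To prove (iii), choose $\delta_1>0$ with $\E D\ge4\delta_1N$ for large $N$, so that $\Prob(D\ge2\delta_1N)\ge2\delta_1$. Let $A=\partial k$, where $k$ is the withdrawn keyword. For a large constant $r$, with probability at least $\delta_1$ we have both $D\ge2\delta_1N$ and $r(A)\le r$.

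On this event there are at most $2^r$ choices of bundles for the members of $A$. Complete each choice optimally for the other advertisers, in a way which does not depend on $\omega_A$. Each of the resulting assignments is optimal on a closed subset of the cube of values of $\omega_A$, and these subsets cover the cube. The instances $\I$ and $\I-k$ correspond to two points of the cube, at which the optimal payments outside $A$ differ in at least $2\delta_1N-r\ge\delta_1N$ places. As the cube is connected, the two points are joined by a chain of at most $2^r$ of the closed subsets, each meeting the next. So there is a point $\omega^*$ at which two assignments are optimal whose payments outside $A$ differ in at least $2^{-r}\delta_1N$ places.

The existence of such a point does not depend on the actual value of $\omega_A$. With a conditional probability bounded below in terms of $r$, $t$ and $f_-$, the actual value is so close to $\omega^*$ that both assignments have revenue at least $R(\I)-t$. The payments of one of them then differ from the optimal ones in at least $\delta N$ places, with $\delta=2^{-r-1}\delta_1$. \qed

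\section{Phase diagram of the problem}

For Theorem \ref{outside} it suffices to show that $D$ is bounded in probability, because then $\E D/N\to0$ and Lemma \ref{response} gives $\Delta_N\to0$. The neighborhood of the withdrawn keyword, up to any fixed depth, converges in total variation to that of the root of a random tree. In this tree keywords have Poisson($d$) children, advertisers have Poisson($c$) children, and the bids and budgets are drawn as before. We shall show that almost surely a finite part of the tree gives a bound on $D$ which is valid whatever the rest of the instance is. This implies the claim.

\subsection{Low budgets}

We use a form of leaf removal \cite{KS}. Let $\mathcal S_0=\emptyset$. An advertiser belongs to $\mathcal S_{i+1}$ if his budget is covered by his bids on those child keywords whose children all belong to $\mathcal S_i$. Call an advertiser \emph{needy} if he belongs to none of these increasing sets, and let $q>0$ be the probability of this event. Let $Z$ be the set of needy advertisers joined to the root by a path on which all advertisers are needy.

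Suppose that $Z$ is finite. Every advertiser outside $Z$ who is a child of the root, or a grandchild of a member of $Z$, belongs to some $\mathcal S_i$. Following the definition downwards, we obtain a finite set $W$ which contains these advertisers and is disjoint from $Z$. The members of $W$ can all be saturated with disjoint bundles of child keywords on which nobody outside $W$ bids. Both in $\I$ and in $\I-k$, an optimum is thus obtained by saturating $W$ in this way and optimizing the instance without $W$. In that instance $Z$ and the root are disconnected from the other advertisers. Hence $D\le|Z|$.

We now show that $Z$ is almost surely finite. The number $X$ of needy grandchildren of an advertiser is compound Poisson. With $x=cdq$,
\[
 \E X=x\;,\qquad\E[X(1+X)]=x(2+dq+x)\;.
\]
Let $\mathcal T$ be the event that the advertiser has at most $2c$ bids, and that his bids on childless child keywords add up to at least $1+c\,\mathrm e^{-d}/4$. Its complement has probability at most some $\varepsilon_c$ which is exponentially small in $c$, even if one extra child keyword is added. By the size-biasing formula for Poisson variables, also $\E[X;\mathcal T^{\mathrm c}]\le x\varepsilon_c$.

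On $\mathcal T$ we have $c\,\mathrm e^{-d}/4\le M_a-m_a\le2c$. If $a$ is needy, then $B_a>1+c\,\mathrm e^{-d}/4$ and $B_a>M_a-1-X$, and so
\[
 b_a>\mathrm e^{-d}/8\;,\qquad1-b_a<4\mathrm e^d(1+X)/c\;.
\]
The variable $b_a$ is independent of $X$ and of $\mathcal T$. The conditional probability of these two inequalities is thus at most $\lambda(1+X)/c$, where
\[
 \lambda=4\mathrm e^d\sup\{f(b):\;\mathrm e^{-d}/8\le b\le1\}\;.
\]
As $\bar b\to0$ we have $\gamma\to-\infty$ and $\lambda\to0$. Choose $b_-$ and $c_1\ge1$ so that $\lambda d\le\frac1{10}$ and $cd\,\varepsilon_c\le\frac1{10}$ for $\bar b\le b_-$ and $c\ge c_1$. From $q\le\lambda(1+x)/c+\varepsilon_c$ we get $x\le(2+x)/10$, that is, $x\le2/9$. Therefore
\[
 \E[X\mid\text{needy}]\le\frac1q\Big(\frac\lambda c\,\E[X(1+X)]+x\varepsilon_c\Big)=\lambda d\,(2+dq+x)+cd\,\varepsilon_c<1\;.
\]
Given which grandchildren are needy, their subtrees are independent of each other and of whether $a$ is needy. So $Z$ is a subcritical branching process, and it is almost surely finite. This proves Theorem \ref{outside}(i).

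\subsection{High budgets}

Let $s_a=(1-b_a)n_a$, so that $M_a-B_a\le s_a$. Adding a keyword $j$ to a bundle of $a$ raises his payment by an amount between $w_{ja}-s_a$ and $w_{ja}$. Thus, if $w_{ja'}-s_{a'}>w_{ja}$ for another bidder $a'$, no optimal assignment of $\I$ or of $\I-k$ gives $j$ to $a$. Delete all such edges, keeping the budgets. Then $D$ is at most the number of advertisers in the component of the root.

Two advertisers $a,a'$ who still share a keyword $j$ satisfy $|w_{ja}-w_{ja'}|\le s_a+s_{a'}$. Given the tree and the reduced budgets, this has probability at most $2(s_a+s_{a'})$, independently for distinct keywords. The expected number of advertisers of the component at depth $2\ell+1$ is therefore at most
\[
 d\,(cd)^\ell\;\E\prod_{i=1}^\ell2(s_{i-1}+s_i)\;,
\]
where the $s_i$ are independent and each is dominated by $(1-b)(2+\mathrm{Poisson}(c))$. In particular $\E s_i^2\le(1-\bar b)(c+3)^2$. Expanding the product gives $2^\ell$ monomials of degree $\ell$, in which each $s_i$ has exponent at most 2. So the expected number is at most
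\[
 d\,\Big[4cd(c+3)\sqrt{1-\bar b}\,\Big]^\ell\;.
\]
Under the hypothesis of Theorem \ref{outside}(ii) this is summable over $\ell$, and the component is almost surely finite.

\subsection{Intermediate budgets}

A keyword yields at most its highest bid. The mean of the highest bid tends to
\[
 \int_0^1\big(1-\mathrm e^{-d(1-t)}\big)\,\mathrm dt=\frac{b^*d}2\;,
\]
which is smaller than the mean $d/2$ of the sum of the bids, so that $b^*<1$. Thus $\E R/N\le cb^*/2+o(1)$, while (\ref{budget}) gives $\E B_a\ge c\bar b/2-o(1)$. The unspent budget of $a$ is at most $n_a$, and it vanishes unless $a$ is unsaturated. By the Cauchy--Schwarz inequality,
\[
 \frac c2\,(\bar b-b^*)-o(1)\le\sqrt{U_N\,\E n_a^2}\;,\qquad\E n_a^2\to c^2+c\;.
\]
For $c\ge1$, $\bar b>b^*$ and large $N$ this gives $U_N\ge(\bar b-b^*)^2/9$. Corollary \ref{diagram} follows from Theorem \ref{main} with $\eta=\min\{b',\,1-b'',\,(b'-b^*)^2/9\}$, together with Theorem \ref{outside}.

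\section{Conclusions and perspectives}

At large advertiser connectivity, the response of the optimal payments to one keyword is local for low budgets, macroscopic with non-vanishing probability in an intermediate range, and local again for very high budgets. This is the sequence of phases found numerically in \cite{ABRZ}, and it gives the long-range correlations a direct meaning for the advertisers. The two RS phases behave differently as $c$ grows. The lower one keeps a fixed interval of values of $\bar b$, while the upper one retreats towards $\bar b=1$.

The constant $c_0$ given by our argument is very large, and the case $c=10$ simulated in \cite{ABRZ} is not covered. We have not located the transitions, nor shown that there are exactly two. We have proved that the RS factorization fails, but we have not identified the replica symmetry breaking scheme which replaces it. Finally, our lower bound on $\E D/N$ depends on $c$. It would be interesting to know whether this ratio stays bounded away from zero as the connectivity grows.

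\end{document}
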